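# The critical exponent for a relaxed discretization of control problems governed by parabolic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux and Zidani approximate state-constrained control problems for the parabolic obstacle problem by relaxing the constraints in integral form and then discretizing. Their controls lie in $L^q$ with $q>d/2+1$. For Lipschitz obstacles and distributed costs satisfying growth conditions, we show that this condition can be weakened to $q>q_*=2(d+2)/(d+4)$ and no further. We determine the limit of the relaxed optimal values for every $1<q<\infty$. Above $q_*$ it is the true value. Below $q_*$ the complementarity condition disappears from the limit problem. At $q_*$ it becomes an inequality in which unused control norm pays for a violation. On quasi-uniform meshes of convex polytopes, one rule for the relaxation parameter gives convergence for all such data when $q>q_*$. When $q\le q_*$ and unbounded state constraint functions are admitted, no rule does so, even on the cube. For a model problem with an affine state constraint and $1<q<2$, we find the necessary and sufficient condition on the relaxation parameter and the two step sizes.

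**Key words.** Parabolic obstacle problem, Relaxation, Unbounded controls, Concentration, Finite elements.

**AMS Classification:** 49J20, 49M25, 65M60

## 1. Introduction

### 1.1. Formulation of the problem

We study how much integrability of the controls is needed for the approximation method of Bergounioux and Zidani [2] to converge.

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $Q=\Omega\times]0,T[$. Let $Ay=-\sum D_j(a_{jk}D_ky)$ be uniformly elliptic, with $a_{jk}=a_{kj}\in C^1(\overline\Omega)$, and let $b\ge0$. We write $y[g]$ for the solution of
$$\partial_ty+Ay+f(y)=g\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+by=0\ \text{ on }\partial\Omega\times]0,T[,\qquad y(0)=y_o. \tag{1.1}$$
Given $1<q<\infty$, $M,\widetilde M>0$ and $\nu\ge0$, set
$$V_{ad}=\{(v,\theta)\ :\ \|v\|_{L^q(Q)}\le M,\ \|\theta\|_{L^q(Q)}\le\widetilde M,\ \theta\ge0\},$$
$$J(y,v)=\int_Q\big(L(x,t,y)+G(x,t,v)+\nu|v|^q\big)\,dx\,dt .$$
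As in [2, §2], the variational inequality with obstacle $\psi$ is expressed through its contact force $\theta$:
$$(\mathcal P)\quad\begin{cases}\text{minimize } J(y,v)\text{ over }(v,\theta)\in V_{ad},\quad y=y[v+\theta],\\ y\ge\psi\ \text{ and }\ F(x,t,y)\le0\ \text{ a.e.},\qquad \int_Q\theta(y-\psi)=0.\end{cases}$$
The relaxed problem $(\mathcal P^\varepsilon)$ of [2] replaces the second line by
$$\int_Q((y-\psi)^-)^2\le\varepsilon,\qquad\int_Q(F^+(x,t,y))^2\le\varepsilon,\qquad\Big(\int_Q\theta(y-\psi)\Big)^2\le\varepsilon. \tag{1.2}$$
The last integral is required to converge absolutely. The discretization of $(\mathcal P^\varepsilon)$ with steps $\delta=(h,\tau)$ is denoted by $(\mathcal P^\varepsilon_\delta)$ and is recalled in Section 4. Put
$$n=d+2,\qquad q_*=\frac{2(d+2)}{d+4},\qquad\gamma=\frac1q-\frac12 ,$$
so that $q>q_*$ if and only if $n\gamma<1$. Our standing assumptions are as follows.

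**(A1)** $f$ is Lipschitz on $\mathbb R$, $\psi$ is Lipschitz on $\overline Q$, and $y_o\in H^1(\Omega)\cap L^\infty(\Omega)$.

**(A2)** $F$ and $G$ are measurable in $(x,t)$ and uniformly Lipschitz in the last variable, in which $G$ is convex. Moreover $F(\cdot,0)\in L^2(Q)$ and $G(\cdot,0)\in L^1(Q)$.

**(A3)** $L$ is a Carathéodory function, with $|L|\le C(1+|y|^2)$ if $q\ge q_*$ and $|L|\le C(1+|y|^q)$ if $q<q_*$.

**(A4)** $(\mathcal P)$ has a feasible point.

The growth conditions are needed because the states may be unbounded. Compared with [2], we also assume symmetric coefficients and a Lipschitz obstacle, and we omit the terminal cost.

The analysis in [2] requires $q>d/2+1$, which makes the states continuous. We show that the relevant exponent is $q_*$. For $d=1,2,3$ it equals $6/5$, $4/3$, $10/7$, in place of $3/2$, $2$, $5/2$. There are three results.

* Theorem 2.1 identifies $\lim_{\varepsilon\to0}\inf(\mathcal P^\varepsilon)$ for every $q$. There are three different limit problems, according as $q>q_*$, $q=q_*$ or $q<q_*$.
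* Theorems 4.1 and 4.3 concern quasi-uniform meshes of convex polytopes. They show that a choice $\varepsilon=\varepsilon(h,\tau)\to0$ giving convergence for all data satisfying (A1)–(A4) exists if and only if $q>q_*$.
* Theorem 4.2 treats a model problem for the heat equation with $1<q<2$. As $(\varepsilon,h,\tau)\to0$, its discrete values converge to the true value if and only if
$$\mathcal R:=\frac{\varepsilon}{\big[\max(h,\sqrt\varepsilon)^d\,\max(\tau,\varepsilon)\big]^{2/q-1}}\longrightarrow0. \tag{1.3}$$

The failure comes from an interaction between the first and third constraints in (1.2). The first lets the state dip far below the obstacle on a small set. A contact force placed there contributes negatively to the third. This can cancel the contribution of a force acting where there is no contact.

The relaxation of the integral complementarity constraint goes back to Bergounioux [1]. Hintermüller and Kopacka [7] combine it with a penalization of the obstacle constraint for elliptic problems with $L^2$ controls, where the pairing of $\theta$ and $y$ is compact. For state-constrained control of parabolic equations, Deckelnick and Hinze [4] derive error bounds from uniform estimates of the state. Dall'Aglio and Dal Maso [3] show that, in the elliptic obstacle problem with measure data, the reaction absorbs negative loads concentrated on sets of zero capacity. This is a related effect for the unrelaxed problem. We know of no earlier determination of the threshold for (1.2), of the limit problems at and below it, or of condition (1.3).

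For $q>q_*$ we follow the compactness argument of [2] in weaker norms. The critical case uses the concentration-compactness viewpoint of Lions [9]. The error equation (3.2) is a device from Thomée [11].

**Notation.** The norms of $L^p(Q)$ and $L^p(\Omega)$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,\Omega}$, and $p'$ is the conjugate exponent. The inner product of $L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$. We write $s^\pm=\max(\pm s,0)$. The constants $c,C>0$ do not depend on $\varepsilon,h,\tau$. An infeasible problem has value $+\infty$.

### 1.2. Preliminaries

The Robin semigroup $e^{-tA}$ is positive and contractive on every $L^p(\Omega)$, and it maps $L^1(\Omega)$ boundedly into $L^\infty(\Omega)$ for $t>0$ (see [10]). Put
$$Sg(t)=\int_0^te^{-(t-s)A}g(s)\,ds .$$
Then $S$ is positive and $\|S^j\|\le T^j/j!$ on every $L^p(Q)$. We understand (1.1) as the equation $y=e^{-tA}y_o+S(g-f(y))$. Picard iteration gives a unique solution in $L^q(Q)$, and $y[0]$ is bounded.

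**Lemma 1.1.**

*i) $S$ is compact on $L^p(Q)$ for $1<p<\infty$, and bounded from $L^{q_*}(Q)$ to $L^{q_*'}(Q)$.*

*ii) $\|y[g]-y[\tilde g]\|_p\le C\|S(g-\tilde g)\|_p$ for $1\le p\le\infty$.*

*iii) If $g_k\rightharpoonup g$ in $L^q$, then $y[g_k]\to y[g]$ in $L^q$. If $q\ge q_*$, the convergence also holds in $L^p$ for all $p<q_*'$.*

*iv) If $g_k\rightharpoonup0$ in $L^{q_*}$ and $|g_k|^{q_*}$ is equi-integrable, then $Sg_k\to0$ in $L^{q_*'}$.*

*Proof -* The operator $S$ maps $L^2(Q)$ into $H^1(Q)$. It is therefore compact on $L^2$, and on $L^p$ by interpolation. Since $q_*'=2+4/d$, the Gagliardo–Nirenberg inequality gives
$$\|z\|_{q_*'}^2\le C\big(\|z\|^2_{L^\infty(L^2)}+\|z\|^2_{L^2(H^1)}\big). \tag{1.4}$$
For $z=Sg$, the energy estimate bounds the right-hand side by $C\|g\|_{q_*}\|z\|_{q_*'}$. This proves i).

For ii), iterate the inequality $|y-\tilde y|\le|S(g-\tilde g)|+C\,S|y-\tilde y|$. Assertion iii) follows from i), ii) and Hölder's inequality. In iv), truncating $g_k$ and using the boundedness of $S$ on $L^\infty$ shows that $|Sg_k|^{q_*'}$ is equi-integrable. Vitali's theorem then applies. ■

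In particular, $\int_QL(x,t,y[g])$ is weakly sequentially continuous in $g$, and the cost is weakly sequentially lower semicontinuous on $V_{ad}$.

Fix $0\le\zeta\in C_c^\infty(]1,2[^{d+1})$ with $\int\zeta^2=1$, and set $\zeta_r(x,t)=r^{-d/2}\zeta(x/r,t/r^2)$. For $r\le1$, any translate of $\zeta_r$ supported in $Q$ satisfies
$$\|\zeta_r\|_2=r,\qquad\|r^{-2}\zeta_r\|_q+\|(\partial_t+A)\zeta_r\|_q\le Cr^{n\gamma-1}. \tag{1.5}$$

## 2. The limit of the relaxed problems

### 2.1. The limit problems

Let $(\mathcal P_{\rm free})$ be the problem $(\mathcal P)$ with the constraint $\int_Q\theta(y-\psi)=0$ deleted.

For $q=q_*$ and $\alpha,\beta\ge0$, define
$$\mathcal B(u,\vartheta)=-\int_Q\vartheta\,S(u+\vartheta),$$
$$\Lambda_s(\alpha,\beta)=\sup\{\mathcal B(u,\vartheta):\ \|u\|_q\le\alpha,\ \|\vartheta\|_q\le\beta,\ \vartheta\ge0,\ u=\vartheta=0\text{ for }t>s\}.$$
Let $\Lambda$ be the monotone limit of $\Lambda_s$ as $s\downarrow0$. It depends only on $\Omega$, $A$ and $b$, and
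$$c\,\alpha\min(\alpha,\beta)\le\Lambda(\alpha,\beta)\le C\alpha\beta. \tag{2.1}$$
The upper bound holds because positivity of $S$ gives
$$\mathcal B(u,\vartheta)\le C\|u\|_q\|\vartheta\|_q\qquad\text{for }\vartheta\ge0. \tag{2.2}$$
For the lower bound, use (1.5) with $\vartheta=c\min(\alpha,\beta)r^{-2}\zeta_r$ and $u=-c\alpha(\partial_t+A)\zeta_r-\vartheta$.

The critical problem has two additional unknowns $\alpha,\beta\ge0$:
$$(\mathcal P_{\rm crit})\quad\begin{cases}\text{minimize } J(y,v)+\nu\alpha^q,\quad\text{where }y=y[v+\theta],\ \theta\ge0,\\ \|v\|_q^q+\alpha^q\le M^q,\qquad\|\theta\|_q^q+\beta^q\le\widetilde M^q,\\ y\ge\psi\ \text{ and }\ F(x,t,y)\le0\ \text{ a.e.},\qquad\int_Q\theta(y-\psi)\le\Lambda(\alpha,\beta).\end{cases}$$

**Theorem 2.1.** *Under (A1)–(A4),*
$$\lim_{\varepsilon\to0}\ \inf(\mathcal P^\varepsilon)=\begin{cases}\inf(\mathcal P)&\text{if }q>q_*,\\ \inf(\mathcal P_{\rm crit})&\text{if }q=q_*,\\ \inf(\mathcal P_{\rm free})&\text{if }1<q<q_*.\end{cases}$$

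The proof is given in Section 2.3.

**Example 2.1.** Take $\Omega=]0,1[^d$, $T=1$, $A=-\Delta$, $b=0$, $f=0$, $y_o=0$, $M,\widetilde M\ge3$, and
$$\psi=-1,\qquad F(x,t,y)=t-y,\qquad J(y,v)=\|v\|_1 .$$
No feasible state of $(\mathcal P)$ touches the obstacle, so $\theta=0$. Since $\int_\Omega y(t)=\int_0^t\int_\Omega(v+\theta)$, the constraint $y\ge t$ forces $\|v\|_1+\|\theta\|_1\ge1$. Thus $\inf(\mathcal P)=1$, attained at $v=1$.

The constant controls $v=1-\sigma$, $\theta=\sigma$ also give $y=t$. Hence $\inf(\mathcal P_{\rm free})=0$, and $\inf(\mathcal P_{\rm crit})<1$ by (2.1). These conclusions persist if $\psi=-K$ for any $K>0$. In that case we also have $\inf(\mathcal P_{\rm crit})\ge1-\Lambda(M,\widetilde M)/K$, so the three limits are distinct for large $K$.

### 2.2. Concentration at the critical exponent

In this subsection $q=q_*$.

**Lemma 2.1.** *Let $u_k\rightharpoonup0$ and $0\le\vartheta_k\rightharpoonup0$ in $L^q$, with $\|u_k\|_q\to\alpha$ and $\|\vartheta_k\|_q\to\beta$. Then $\limsup\mathcal B(u_k,\vartheta_k)\le\Lambda(\alpha,\beta)$.*

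*Proof -* By (2.2) we may assume $\alpha\beta>0$. After multiplication by factors tending to 1, the norms equal $\alpha$ and $\beta$. Pass to a subsequence realizing the upper limit, along which the measures $\big(\int_\Omega(|u_k|^q+\vartheta_k^q)\,dx\big)dt$ converge weakly to a measure $\mu$ on $[0,T]$.

Fix a small $\eta>0$. Only finitely many atoms of $\mu$ have mass at least $\eta/2$. We can therefore split $[0,T]$ into finitely many intervals $I_j$, cutting only at points that are not atoms, with the following property. Each interval is either *light*, meaning $\mu(\overline{I_j})\le\eta$, or *heavy*, and the heavy intervals have total length at most $\eta$. Let $\mathcal B_{k,j}=\mathcal B(u_k1_{I_j},\vartheta_k1_{I_j})$. We claim that
$$\mathcal B(u_k,\vartheta_k)=\sum_j\mathcal B_{k,j}+o(1).$$

Consider a cross term $\int_Q\vartheta_k1_{I_j}\,S\big((u_k+\vartheta_k)1_{I_i}\big)$ with $i\ne j$. It vanishes unless $I_i$ precedes $I_j$. Let $a$ be the right endpoint of $I_i$. Removing $[a-\sigma,a]$ from $I_i$ changes the term by at most $C\mu([a-\sigma,a])^{1/q}+o(1)$, and $\mu([a-\sigma,a])\to0$ as $\sigma\to0$. After the removal, the function $S(\cdots)$ is uniformly bounded for $t\ge a$ and tends to zero in $L^q$. It thus tends to zero in $L^{q'}(\Omega\times I_j)$, which proves the claim.

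By (2.2), the light intervals contribute in the limit at most
$$C\sum_{\rm light}\mu(\overline{I_j})^{2/q}\le C\eta^{2/q-1}.$$

Now translate the heavy pieces in time so that they lie in $[0,2\eta]$, separated by positive gaps. This does not change any $\mathcal B_{k,j}$, and the new cross terms tend to zero by the same argument. The heavy intervals therefore contribute at most $\Lambda_{2\eta}(\alpha,\beta)$ in the limit. Since $q<2$, letting $\eta\to0$ completes the proof. ■

**Lemma 2.2.** *Let $v_k\rightharpoonup v$ and $\theta_k\rightharpoonup\theta$ in $L^q$, with $|v_k|^q+|\theta_k|^q$ equi-integrable. Let $u_k,\vartheta_k\rightharpoonup0$ in $L^q$. Put $y=y[v+\theta]$ and $y_k=y[v_k+u_k+\theta_k+\vartheta_k]$. Then*
$$\int_Q(\theta_k+\vartheta_k)(y_k-\psi)=\int_Q\theta(y-\psi)-\mathcal B(u_k,\vartheta_k)+o(1).$$

*Proof -* Let $z_k=S(u_k+\vartheta_k)$. By Lemma 1.1,
$$y_k-z_k-y=S(v_k+\theta_k-v-\theta)-S\big(f(y_k)-f(y)\big)\to0\quad\text{in }L^{q'}.$$
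Hence $\int(\theta_k+\vartheta_k)(y_k-z_k-\psi)\to\int\theta(y-\psi)$. The functions $z_k$ are bounded in $L^{q'}$ and tend to zero in $L^1$. Equi-integrability then gives $\int\theta_kz_k\to0$. The remaining term is $\int\vartheta_kz_k=-\mathcal B(u_k,\vartheta_k)$. ■

### 2.3. Proof of Theorem 2.1

The limit exists by monotonicity.

*Step 1: lower bounds.* Let $\varepsilon_k\to0$, and let $(v_k,\theta_k)$ be feasible for $(\mathcal P^{\varepsilon_k})$ with cost within $1/k$ of the infimum. We may assume $(v_k,\theta_k)\rightharpoonup(v,\theta)$. By Lemma 1.1 and Fatou's lemma, the limit is feasible for $(\mathcal P_{\rm free})$. Lower semicontinuity gives the lower bound when $q<q_*$.

If $q>q_*$, the states converge in $L^{q'}$, so the limit is feasible for $(\mathcal P)$. Since $\inf(\mathcal P^\varepsilon)\le\inf(\mathcal P)$, this settles the case $q>q_*$.

If $q=q_*$, we use the decomposition lemma [5, Ch. 2]: a bounded sequence in $L^1$ has a subsequence that becomes equi-integrable after being set to zero on sets $E_k$ with $|E_k|\to0$. Apply it to $|v_k|^q+\theta_k^q$. The functions $u_k=v_k1_{E_k}$ and $\vartheta_k=\theta_k1_{E_k}$ tend weakly to zero, and we may assume that their norms tend to $\alpha$ and $\beta$. Then
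$$\|v\|_q^q+\alpha^q\le\liminf\|v_k\|_q^q,\qquad\|\theta\|_q^q+\beta^q\le\liminf\|\theta_k\|_q^q .$$
Lemmas 2.1 and 2.2 give $\int\theta(y-\psi)\le\Lambda(\alpha,\beta)$. Thus $(v,\theta,\alpha,\beta)$ is feasible for $(\mathcal P_{\rm crit})$, and its cost is at most the limit of the relaxed values.

*Step 2: upper bound for $q=q_*$.* Let $(v,\theta,\alpha,\beta)$ be feasible for $(\mathcal P_{\rm crit})$, and put $I=\int\theta(y-\psi)$. We have $0\le I\le\Lambda_{1/k}(\alpha,\beta)$, and $\mathcal B$ is homogeneous of degree two. So there are pairs $(u_k,\vartheta_k)$, admissible in the definition of $\Lambda_{1/k}(\alpha,\beta)$, with $\mathcal B(u_k,\vartheta_k)\to I$. They tend to zero weakly in $L^q$ and strongly in $L^1$.

The controls
$$\big(v1_{\{t>1/k\}}+u_k,\ \ \theta1_{\{t>1/k\}}+\vartheta_k\big)$$
belong to $V_{ad}$. Their states converge to $y$ in $L^2$, and their complementarity integrals tend to zero by Lemma 2.2. For each fixed $\varepsilon>0$ they are therefore eventually feasible for $(\mathcal P^\varepsilon)$. Their cost is at most $J(y,v)+\nu\alpha^q+o(1)$.

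*Step 3: upper bound for $q<q_*$.* Fix $\varepsilon>0$ and a feasible point $(v,\theta)$ of $(\mathcal P_{\rm free})$. We modify it three times, each time changing the cost as little as we wish.

First, subtract from $v$ and $\theta$ a small multiple $\eta$ of their truncations at level 1. Both norm constraints become strict. By Lemma 1.1 ii), the state changes by $O(\eta)$ in $L^\infty$. Hence the first two constraints in (1.2) hold strictly.

Second, let $E=\{\theta+|y|>K\}$ and replace $(v,\theta)$ by $(v+\theta1_E,\ \theta1_{Q\setminus E})$. The state is unchanged, and the norm constraints remain strict for large $K$. Now $\theta$ and $\theta(y-\psi)$ are bounded, and $I=\int\theta(y-\psi)\ge-C\eta$. If $I\le0$, the point is feasible for $(\mathcal P^\varepsilon)$ provided $\eta$ was small enough.

Third, suppose $I>0$. For small $r$, the cylinder $Q$ contains at least $cr^{-n}$ disjoint boxes of spatial side $r$ and duration $r^2$. On one of them, $\int|y-\psi|\le Cr^n$. Translate $\zeta_r$ into this box and put
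$$\vartheta=Ir^{-2}\zeta_r,\qquad u=-(\partial_t+A)\zeta_r+f(y-\zeta_r)-f(y)-\vartheta .$$
The state associated with $(v+u,\theta+\vartheta)$ is $y-\zeta_r$. Since $n\gamma>1$, (1.5) gives $u,\vartheta\to0$ in $L^q$ and $\zeta_r\to0$ in $L^2$. Moreover $\int\vartheta\zeta_r=I$, so
$$\int_Q(\theta+\vartheta)(y-\zeta_r-\psi)=-\int_Q\theta\zeta_r+\int_Q\vartheta(y-\psi)=O(r)+O(r^{d/2}).$$
For small $r$ the new point is feasible for $(\mathcal P^\varepsilon)$. Thus $\inf(\mathcal P^\varepsilon)\le\inf(\mathcal P_{\rm free})$ for every $\varepsilon>0$. ■

**Remark 2.1.** The quantity $\int\theta\min((y-\psi)^+,1)$ is weakly sequentially continuous on $V_{ad}$ for every $q>1$. Consequently $(\mathcal P)$ always has a solution, and the failure is due to the relaxation alone. For the same reason, replacing $y-\psi$ by $(y-\psi)^+$ in the third constraint of (1.2) restores $\inf(\mathcal P^\varepsilon)\to\inf(\mathcal P)$ for all $q>1$. That constraint is no longer bilinear.

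## 3. The discrete state equation

### 3.1. The scheme

From now on, $\Omega$ is a convex polytope with a quasi-uniform family of conforming simplicial meshes, and $h,\tau$ are small. Let $t_i=i\tau$ be a uniform partition of $[0,T]$. We identify a sequence $(z^i)$ with the function equal to $z^i$ on $]t_{i-1},t_i]$, and write $\partial z^i=(z^i-z^{i-1})/\tau$.

Let $\mathcal Y_h$ be the space of continuous piecewise affine functions, and $\mathcal Y_\delta$ the space of $\mathcal Y_h$-valued sequences. Let $\mathcal V_\delta$ consist of the functions that are constant on each space-time cell. Cell averaging is denoted by $\Pi$; it is a contraction on every $L^p$.

Let $P_h$ be the $L^2$ projection onto $\mathcal Y_h$, let $A_h$ be the Galerkin operator of $A$ with the Robin condition, and let $E_h$ be the Ritz projection for $A+1$. The discrete state $y_\delta[g]$ is defined by
$$\partial y^i_h+A_hy^i_h+P_hf(y^i_h)=P_h\bar g^i,\qquad y_h^0=E_hy_o, \tag{3.1}$$
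where a bar denotes the mean over $]t_{i-1},t_i]$.

By convexity, $\mathcal T=(A+1)^{-1}$ maps $L^2(\Omega)$ into $H^2(\Omega)$ [6, §3.2]. Hence $\|(E_h-I)w\|_{2,\Omega}\le Ch^j\|w\|_{H^j}$ for $j=1,2$. The operator $\mathcal T_h=E_h\mathcal T$ is symmetric on $L^2(\Omega)$, with $0\le\mathcal T_h\le I$.

We shall use the following implication several times. If
$$\mathcal T_h\partial e^i+e^i=\mathcal T_h\xi^i+\varrho^i,\qquad\|\xi^i\|_{2,\Omega}\le C\|e^i\|_{2,\Omega}, \tag{3.2}$$
then
$$\|e\|_2\le C(\|e^0\|_{2,\Omega}+\|\varrho\|_2). \tag{3.3}$$
Indeed, testing with $e^i$ gives
$$\partial\langle\mathcal T_he^i,e^i\rangle+\|e^i\|_{2,\Omega}^2\le C\langle\mathcal T_he^i,e^i\rangle+C\|\varrho^i\|^2_{2,\Omega},$$
and the discrete Gronwall inequality applies.

### 3.2. An error estimate above the critical exponent

**Lemma 3.1.** *Let $q>q_*$ and $p=\max(2,q')$. There is $\kappa=\kappa(d,q)>0$ such that, whenever $\|g\|_q\le M+\widetilde M$,*
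$$\|y_\delta[\Pi g]-y[g]\|_p+\|\Pi y[g]-y[g]\|_p\le C(h+\tau)^\kappa .$$

*Proof -* First let $g\in L^2$. Then $y=y[g]$ satisfies $\|y\|_{H^1(Q)}\le C(1+\|g\|_2)$. Put $\tilde f(s)=s-f(s)$ and $y^i=y(t_i)$. Average (1.1) over each time step, apply $\mathcal T_h$, and compare with (3.1). The error $e^i=y^i_h-y^i$ satisfies (3.2), with $\xi^i=\tilde f(y_h^i)-\tilde f(y^i)$ and
$$\varrho^i=E_h\bar y^i-y^i+\mathcal T_h\Big((\Pi g)^i-\bar g^i+\tilde f(y^i)-\overline{\tilde f(y)}^{\,i}\Big).$$
We have $\|(\Pi g)^i-\bar g^i\|_{(H^1)'}\le Ch\|\bar g^i\|_{2,\Omega}$. It follows that $\|\varrho\|_2\le C(h+\tau)(1+\|g\|_2)$. By (3.3) and Poincaré's inequality, both errors in the statement obey the same bound in $L^2$.

The proof of Lemma 1.1 i), with Gronwall's inequality, also applies to (3.1). Thus $y[\cdot]$ and $y_\delta[\cdot]$ are uniformly Lipschitz from $L^{q_*}$ to $L^{q_*'}$, and uniformly bounded on bounded sets.

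For general $g$, truncation at a level $K\ge1$ changes $g$ by at most $CK^{1-q/q_*}$ in $L^{q_*}$. Both $L^2$ errors are therefore at most
$$C\big((h+\tau)K+K^{1-q/q_*}\big).$$
Choose $K=(h+\tau)^{-q_*/q}$ and interpolate between $L^2$ and $L^{q_*'}$, using $p<q_*'$. ■

### 3.3. The negative part of a discrete state

In this subsection $1<q<2$ and the state equation is that of Example 2.1. We write $S_\delta g=y_\delta[g]$, which is linear in $g$. The next two propositions show that the number $\mathcal R$ of (1.3) decides whether cancellation can occur.

**Proposition 3.1.** *Let $(\varepsilon,h,\tau)\to0$ with $\mathcal R\to0$. Suppose that $g\in\mathcal V_\delta$ stays bounded in $L^q$ and that $y=S_\delta g$ satisfies $\|y^-\|_2^2\le\varepsilon$. Then $X:=\|\Pi(y^-)\|_{q'}\to0$.*

*Proof -* The number $\mathcal R$ is the minimum of
$$R_0=\varepsilon^{1-n\gamma},\qquad R_1=\varepsilon(h^d\tau)^{-2\gamma},\qquad R_2=\varepsilon^{1-2\gamma}h^{-2d\gamma},\qquad R_3=\varepsilon^{1-d\gamma}\tau^{-2\gamma}.$$
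Suppose that $X\ge c$ along a subsequence. The inverse inequality on $\mathcal V_\delta$ gives $X\le C\sqrt{R_1}$, so $R_1\ge c$. Along a further subsequence, one of $R_0,R_2,R_3$ tends to zero. We show that each case forces $X\to0$.

*Case $R_0\to0$.* Then $q>q_*$, so $y$ is bounded in $L^{q_*'}$. Since $2<q'<q_*'$, interpolation gives $X\le\|y^-\|_{q'}\to0$.

*Case $R_2\to0$.* We use discrete maximal regularity [8, Theorem 3.1]. For a nonnegative self-adjoint operator on a Hilbert space $H$, the implicit Euler solution with zero initial value satisfies $\|\partial y\|_{L^q(H)}\le C\|g\|_{L^q(H)}$, where $C$ depends only on $q$. Together with the inverse inequality in space, this gives
$$\|\partial y\|_{L^q(L^2)}\le Ch^{-d\gamma}.$$
Put $\varphi^i=\|(y^i)^-\|_{2,\Omega}$ and $Y=h^{-d\gamma}\|\varphi\|_{L^{q'}(0,1)}$. The inverse inequality also gives $X\le CY$. Since $\varphi^0=0$ and $|\partial\varphi^i|\le\|\partial y^i\|_{2,\Omega}$,
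$$\|\varphi\|_{L^\infty}^2\le2\|\partial\varphi\|_{L^q}\|\varphi\|_{L^{q'}}\le CY.$$
Consequently
$$Y\le h^{-d\gamma}\|\varphi\|_{L^2}^{1-2\gamma}\|\varphi\|_{L^\infty}^{2\gamma}\le C\sqrt{R_2}\;Y^\gamma,$$
and $Y\to0$.

*Case $R_3\to0$.* Necessarily $d\gamma<1$. From $R_3=R_1(h^2/\varepsilon)^{d\gamma}$ and $R_1\ge c$ we obtain $h^2/\varepsilon\to0$, and then
$$\eta:=h^2(h^d\tau)^{-2\gamma}=R_3\,(h^2/\varepsilon)^{1-d\gamma}\to0 .$$
Let $w$ solve the semidiscrete equation $\partial w^i+Aw^i=g^i$, $w^0=0$. Then $e=y-w$ satisfies (3.2) with $\xi=e$ and $\varrho=(E_h-I)w$. Testing the equation of $w$ with $Aw^i$ and with $w^i$ yields
$$\|\varrho\|_2\le Ch^2\|g\|_2,\qquad\|\varrho\|_2\le Ch\|g\|_{L^2((H^1)')}.$$
Interpolate these bounds, use the embedding $L^q(\Omega)\subset(H^{d\gamma}(\Omega))'$, and apply the inverse inequality in time. By (3.3),
$$\|e\|_2\le Ch^{2-d\gamma}\|g\|_{L^2(L^q)}\le Ch^{2-d\gamma}\tau^{-\gamma}=Ch\sqrt\eta .$$
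It follows that $\|\Pi|e|\|_{q'}\le C\eta$, and that eventually $\|w^-\|_2^2\le4\varepsilon$.

Put $Y=\|w^-\|_{q'}$. Testing the equation of $w$ with $-(w^i)^-$ gives $\|w^-\|^2_{L^2(H^1)}\le CY$. The inverse inequality in time and the Gagliardo–Nirenberg inequality in space now give
$$Y\le\tau^{-\gamma}\|w^-\|_{L^2(L^{q'})}\le C\tau^{-\gamma}\|w^-\|_2^{1-d\gamma}\|w^-\|_{L^2(H^1)}^{d\gamma}\le C\sqrt{R_3}\;Y^{d\gamma/2}.$$
Thus $Y\to0$, and $X\le Y+C\eta\to0$. ■

**Proposition 3.2.** *For small $(\varepsilon,h,\tau)$ there are $g,\vartheta\in\mathcal V_\delta$, with $\vartheta\ge0$, such that $z=S_\delta g$ satisfies*
$$\|g\|_q\le1,\qquad\|\vartheta\|_q\le1,\qquad\|z\|_2^2\le\varepsilon,\qquad-\int_Q\vartheta z\ge c\min(\mathcal R,\sqrt{\mathcal R}).$$
*Moreover $\|g\|_1+\|\vartheta\|_1\to0$ as $(\varepsilon,h,\tau)\to0$.*

*Proof -* Let $r=K\max(h,\sqrt\varepsilon)$, where $K$ is a large fixed constant. Let $s$ be the least multiple of $\tau$ with $s\ge\varepsilon$. Put $m=\min(r^2,s)$ and $V=r^ds$. Then $m\ge\varepsilon$, and $\varepsilon V^{-2\gamma}$ is comparable to $\mathcal R$.

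*Step 1: a spatial profile with vanishing moments.* Let $B_r$ be the ball of radius $r$ about the centre of $\Omega$. Let $D\subset B_{4r}$ be the union of the simplices meeting $B_{3r}$. Choose $\chi\in\mathcal Y_h$ with $0\le\chi\le1$ and $|\nabla\chi|\le C/r$, equal to 1 on $B_r$ and to 0 outside $B_{2r}$.

The $L^2$ norm of an affine function $\ell$ on $B_{4r}$ is controlled by its norm on $B_{3r}\setminus B_{2r}$. This fact and Poincaré's inequality on the simplices give
$$\|\chi-\ell\|_{L^2(D)}\ge c\big(r^{d/2}+\|\ell\|_{L^2(D)}\big),$$
$$\|(I-\Pi)(\chi-\ell)\|_{L^2(D)}\le \frac CK\big(r^{d/2}+\|\ell\|_{L^2(D)}\big).$$
Let $\omega=1_D\Pi(\chi-\ell)$, with $\ell$ chosen to minimize $\|\omega\|_{2,\Omega}$. Then $\omega$ is piecewise constant and orthogonal to all affine functions. For $K$ large enough,
$$cr^d\le\|\omega\|_{2,\Omega}^2=\langle\omega,\chi\rangle\le Cr^d .$$
The Bramble–Hilbert lemma gives $|\langle\omega,w\rangle|\le Cr^2\|\omega\|_{2,\Omega}\|w\|_{H^2}$. By duality, and since $h\le r$,
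$$\|\mathcal T_h\omega\|_{2,\Omega}\le\|\mathcal T\omega\|_{2,\Omega}+Ch^2\|\omega\|_{2,\Omega}\le Cr^{2+d/2}. \tag{3.4}$$

*Step 2: the size of the response.* Let $g_0$ equal $\omega$ on $]0,s]$, $-\omega$ on $]s,2s]$, and zero afterwards. Put $z_0=S_\delta g_0$. It satisfies (3.2) with $\xi=z_0$ and $\varrho=\mathcal T_hg_0$. By (3.3) and (3.4), $\|z_0\|_2\le Cr^2V^{1/2}$.

Next let $Z^i=\tau\sum_{j\le i}z_0^j$ and $\Gamma^i=\tau\sum_{j\le i}g_0^j$. Summing the scheme gives $z_0^i+A_hZ^i=P_h\Gamma^i$. Test this with $\tau z_0^i=Z^i-Z^{i-1}$ and sum over $i$. Since $\Gamma$ vanishes after time $2s$, we obtain $\|z_0\|_2\le\|\Gamma\|_2\le CsV^{1/2}$. Altogether,
$$\|z_0\|_2\le CmV^{1/2}. \tag{3.5}$$

*Step 3: the pairing.* For $t_i\le s$ we have $z_0^i=\Phi_i(A_h)P_h\omega$, where
$$\Phi_i(\lambda)=\frac{1-(1+\tau\lambda)^{-i}}{\lambda}\ge\frac{t_i}{1+s\lambda},\qquad\Phi_i(0)=t_i .$$
By the Cauchy–Schwarz inequality,
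$$\langle z_0^i,\omega\rangle\ge\frac{t_i\,\langle\omega,\chi\rangle^2}{\|\chi\|_{2,\Omega}^2+s\|\nabla\chi\|_{2,\Omega}^2}\ge\frac{c\,t_i\,r^d}{1+s/r^2}.$$
Hence $\int_0^s\langle z_0,\omega\rangle\,dt\ge cmV$. After changing the signs of $\omega$, $g_0$ and $z_0$ together if necessary, we have
$$-\int_0^s\langle z_0,\omega^-\rangle\,dt\ge cmV .$$

Hölder's inequality gives $\|g_0\|_q\le CV^{1/q}$. With a small constant $c_1>0$, set
$$\vartheta=c_1V^{-1/q}\,\omega^-1_{]0,s]},\qquad g=c_1\min\Big(V^{-1/q},\ \frac{\sqrt\varepsilon}{mV^{1/2}}\Big)g_0 .$$
The three norm bounds hold, the last by (3.5). Moreover
$$-\int_Q\vartheta z\ge c\min\big(mV^{-2\gamma},\sqrt\varepsilon\,V^{-\gamma}\big)\ge c\min(\mathcal R,\sqrt{\mathcal R}).$$
Finally, the supports of $g$ and $\vartheta$ have measure $O(V)$, so their $L^1$ norms tend to zero. ■

## 4. The discrete control problem

Let $\psi_\delta\in\mathcal Y_\delta$ be the nodal interpolant of $\psi$. Problem $(\mathcal P^\varepsilon_\delta)$ of [2] minimizes $J(y,v)$ over $(v,\theta)\in V_{ad}\cap\mathcal V_\delta^2$, with $y=y_\delta[v+\theta]$, subject to (1.2) with $\psi_\delta$ in place of $\psi$. By compactness, it has a solution whenever it is feasible.

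### 4.1. Convergence above the critical exponent

**Theorem 4.1.** *Assume (A1)–(A4) and $q>q_*$, and let $\kappa$ be as in Lemma 3.1. Let $(\varepsilon,h,\tau)\to0$ with $\varepsilon\ge(h+\tau)^\kappa$. Then $\inf(\mathcal P_\delta^\varepsilon)\to\inf(\mathcal P)$, and every weak cluster point of discrete optimal controls solves $(\mathcal P)$. No relation between $h$ and $\tau$ is needed.*

*Proof -* Let $(v,\theta)$ be feasible for $(\mathcal P)$, with state $y$. The pair $(\Pi v,\Pi\theta)$ lies in $V_{ad}$ and converges strongly to $(v,\theta)$. Let $y_\delta$ be its discrete state. We have $\|\psi_\delta-\psi\|_\infty\le C(h+\tau)$ and
$$\int_Q\Pi\theta\,(y_\delta-\psi_\delta)=\int_Q\theta\,\big[\Pi(y_\delta-\psi_\delta)-(y-\psi)\big].$$
By Lemma 3.1, all three discrete constraint expressions are $O((h+\tau)^{2\kappa})$. The pair is thus eventually feasible, and its cost tends to $J(y,v)$. This proves the upper bound.

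Conversely, let discrete feasible controls converge weakly to $(v,\theta)$. By Lemmas 1.1 and 3.1, their states converge to $y[v+\theta]$ in $L^2\cap L^{q'}$. The limit is therefore feasible for $(\mathcal P)$. Lower semicontinuity proves the lower bound and the assertion about cluster points. ■

### 4.2. The exact condition for the model problem

**Theorem 4.2.** *Consider Example 2.1 with $1<q<2$, and any sequence $(\varepsilon,h,\tau)\to0$. Then*
$$\inf(\mathcal P^\varepsilon_\delta)\to\inf(\mathcal P)=1\quad\text{if and only if}\quad\mathcal R\to0 .$$
*If $\mathcal R\to\infty$, then $\inf(\mathcal P^\varepsilon_\delta)\to0$.*

*Proof -* The controls $v=1$, $\theta=0$ produce the state $\hat t$ equal to $t_i$ on $]t_{i-1},t_i]$. They are feasible, so the discrete value is always at most 1.

Suppose $\mathcal R\to0$, and consider any discrete feasible point. Since $y^-\le(t-y)^+$, Proposition 3.1 applies. It gives
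$$\|\theta\|_1\le\int_Q\theta(y+1)+\int_Q\theta y^-\le\sqrt\varepsilon+\widetilde M\,\|\Pi(y^-)\|_{q'}\to0 .$$
Testing the scheme with 1 yields $\int_\Omega y(t)\le a:=\|v\|_1+\|\theta\|_1$. By Jensen's inequality, $\int_0^1((t-a)^+)^2dt\le\varepsilon$. Hence $a\ge1-(3\varepsilon)^{1/3}$, and the discrete values tend to 1.

Suppose now that $\mathcal R\ge c$ along a subsequence. Take $g,\vartheta,z$ from Proposition 3.2, and put $W=-\int\vartheta z$. Then $\liminf W>0$. Fix $\sigma\in]0,1]$ with $\frac32\sigma<\liminf W$. For $\lambda\in[0,1]$ set
$$\theta=\sigma+\lambda\vartheta,\qquad v=1-\sigma+g-\lambda\vartheta .$$
These controls belong to $V_{ad}$, and their state is $y=\hat t+z$. Both $(y+1)^-$ and $(t-y)^+$ are at most $|z|$, so the first two constraints hold. Uniformly in $\lambda$,
$$\int_Q\theta(y+1)=\tfrac32\sigma-\lambda W+o(1).$$
This is eventually positive at $\lambda=0$ and negative at $\lambda=1$, so it vanishes for some $\lambda$. The resulting feasible point has cost $1-\sigma+o(1)$. If $\mathcal R\to\infty$, we may take $\sigma=1$. ■

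**Remark 4.1.** Let $q\le q_*$. If $h^2,\tau\le\varepsilon$, then $\mathcal R=\varepsilon^{1-n\gamma}\ge1$. The order of limits used in [2], first $\delta\to0$ and then $\varepsilon\to0$, therefore fails for Example 2.1. If $\tau=h^2$, the exact condition is $\varepsilon=o\big(h^{(d+2)(2/q-1)}\big)$. The spurious points constructed above have complementarity integral exactly zero, so tightening that constraint alone does not help.

### 4.3. No parameter rule works at or below the critical exponent

Theorem 4.2 forces $\varepsilon$ to be very small when $q\le q_*$. We show that it is then too small to keep other problems feasible.

**Theorem 4.3.** *Let $1<q\le q_*$, $\Omega=]0,1[^d$ and $T=1$. For every sequence $(\varepsilon_k,h_k,\tau_k)\to0$, with quasi-uniform meshes, there are data satisfying (A1)–(A4) for which $\inf(\mathcal P^{\varepsilon_k}_{\delta_k})$ does not tend to $\inf(\mathcal P)$. If $q<q_*$, there are two fixed problems such that every such sequence fails for at least one of them.*

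*Proof -* If $\mathcal R_k\not\to0$, use Example 2.1. Otherwise put $\rho_k=\max(h_k,\sqrt{\tau_k})$. Since $n\gamma\ge1$, we have $\mathcal R_k\ge\varepsilon_k/\max(\rho_k^2,\varepsilon_k)$ for large $k$. Hence
$$\sqrt{\varepsilon_k}/\rho_k\to0. \tag{4.1}$$

Change the state constraint of Example 2.1 to $F=|y-\phi|$, where
$$\phi=\sum_{j\ge1}a_j\zeta_{r_j},\qquad r_j=2^{-j},\qquad0\le a_j\le1 .$$
By (1.5), $\phi\in L^2(Q)$. If $\sum a_jr_j^{n\gamma-1}$ is small enough, then $v=\sum a_j(\partial_t-\Delta)\zeta_{r_j}$ and $\theta=0$ are feasible for $(\mathcal P)$. So (A1)–(A4) hold.

We claim that there is $c_0>0$ such that
$$\inf_{y\in\mathcal Y_{\delta_k}}\|y-\phi\|_2^2\ge\tfrac34a_j^2r_j^2\qquad\text{whenever }r_j\le c_0\rho_k . \tag{4.2}$$
Let $Q_j=]r_j,2r_j[^d\times]r_j^2,2r_j^2[$, which contains the support of $\zeta_{r_j}$. Define
$$U=]r_j,2r_j[^d\times]0,1[\ \text{ if }\rho_k=\sqrt{\tau_k},\qquad U=\Omega\times]r_j^2,2r_j^2[\ \text{ otherwise}.$$
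In both cases $\phi=a_j\zeta_{r_j}$ on $U$. For small $c_0$, the inverse inequality in time or in space, respectively, gives $\|y\|_{L^2(Q_j)}\le\frac12\|y\|_{L^2(U)}$ for all $y\in\mathcal Y_{\delta_k}$. Therefore
$$\|y-\phi\|_{L^2(U)}^2\ge a_j^2r_j^2-a_jr_j\|y\|_{L^2(U)}+\|y\|_{L^2(U)}^2\ge\tfrac34a_j^2r_j^2 ,$$
which proves (4.2).

Let $j(k)$ be the least $j$ with $r_j\le c_0\rho_k$. By (4.2), feasibility of the discrete problem requires
$$a_{j(k)}\le C\sqrt{\varepsilon_k}/\rho_k .$$

If $q<q_*$, take all $a_j$ equal to one small positive constant. This problem does not depend on the sequence, and by (4.1) its discretization is infeasible for all large $k$.

If $q=q_*$, choose a subsequence $(k_l)$ along which the $j(k_l)$ are distinct and $\sqrt{\varepsilon_{k_l}}/\rho_{k_l}\le4^{-l}$. Take $a_{j(k_l)}=c\,2^{-l}$, and let the other coefficients vanish. The discrete problem is then infeasible at $k_l$ for all large $l$. ■

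**Remark 4.2.** The function $F=|y-\phi|$ is continuous for $x\in\Omega$, but it is unbounded near one corner of $Q$. Theorem 4.3 makes no claim about the smaller class in which $F(\cdot,0)$ is bounded. The failures in Theorem 4.2 and Remark 4.1 occur with an affine $F$.

## 5. Conclusion

Within the class (A1)–(A4), and on quasi-uniform meshes of convex polytopes, the method of [2] extends from $q>d/2+1$ to exactly $q>2(d+2)/(d+4)$. This range includes $L^2$ controls in every dimension. At the critical exponent, concentrating controls can conceal a violation of complementarity whose size is given by $\Lambda$. Below it they can conceal any violation. For the model problem, the mesh prevents this precisely when (1.3) holds. For $q\le q_*$, a tolerance that small leaves other problems in the class without discrete feasible points.
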